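\documentclass[11pt,a4paper]{article}
\usepackage[hmargin=3cm,vmargin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,natbib}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Sob}{\mathbb{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\CM}{\mathcal{H}}
\newcommand{\Ga}{\mathcal{N}}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Relative Volatility as a Clock}
\author{Claude}
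\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The relative volatility of a Brownian semistationary process increases from zero to one and can be read off the data, so it can serve as a clock. We ask whether the process is its Gaussian core run on such a clock, up to equivalence of laws. For every Hurst index $H\neq\frac12$ and a given volatility path $\sigma$, we prove that this holds locally if and only if the clock is the relative volatility of order $1/H$ and $\log\sigma$ is locally in the Sobolev space of order $\frac12$. The latter condition says that the clock is of Weil--Petersson class. We then prove two Dambis--Dubins--Schwarz theorems for these non-semimartingales. The first allows arbitrary leverage and requires H\"older regularity of $\sigma$ above $\frac12$, which is the optimal exponent. The second concerns independent diffusive volatility. In that case the time-changed path is equivalent in law to the Gaussian core, although it is singular to the core conditionally on the clock. For turbulence, the results single out cubic rather than quadratic relative variation.
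\end{abstract}

\tableofcontents

\section{Introduction}

A random signal can be made intermittent in two ways. One can vary its \emph{amplitude}, or one can vary its \emph{intensity}, that is, the speed at which it is played. For Brownian motion the distinction is empty. By the theorem of \citet{Dam65} and \citet{DS65}, the martingale $\int\sigma\,\ud B$ is a Brownian motion run on the clock $\int\sigma^2\,\ud s$.

In turbulence the signal is not a semimartingale, and both mechanisms are in use. The Brownian semistationary ($\mathcal{BSS}$) processes of \citet{BNS09} are obtained from a Gaussian moving average, the \emph{Gaussian core}, by modulating the amplitude of its driving noise. The refined similarity hypothesis of \citet{Kol62} suggests instead a universal process run on a random clock.

\citet{BNPS14} introduced the \emph{relative volatility} of order $q>0$,
\begin{equation*}
\widetilde\sigma^{q+}_{t,T}=\frac{\sigma^{q+}_t}{\sigma^{q+}_T},\qquad \sigma^{q+}_t=\int_0^t|\sigma_s|^q\,\ud s,
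\end{equation*}
and showed how to estimate it from a $\mathcal{BSS}$ process without knowing any scaling factor. They list amplitude and intensity as separate aspects of volatility, but examine the two only by eye (Appendix D of the arXiv version). Since $t\mapsto\widetilde\sigma^{q+}_{t,T}$ is a homeomorphism of $[0,T]$ onto $[0,1]$, the data supply their own clocks. \emph{Does the intermittency disappear when the record is replayed on one of them?}

We take this to mean equivalence of laws: no test based on a bounded record can separate the two models with certainty. Let $H\neq\frac12$ be the Hurst index of the core and let $p=1/H$. The answer has three parts.
\begin{itemize}
\item For a given volatility path, a $\mathcal{BSS}$ process is locally equivalent to a multiple of its time-changed core if and only if the normalised clock is $\widetilde\sigma^{p+}_{\cdot,T}$ and $\log\sigma$ is locally in the Sobolev space $\Sob^{1/2}$ (Theorem~\ref{main}). No regularity is assumed of the competing clock. If an independent random volatility violates the condition, then the process is singular to every independent time change of the core (Corollary~\ref{random}).
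\item If $\sigma$ is adapted and H\"older continuous of order greater than $\frac12$, then the replayed process is absolutely continuous with respect to the core, whatever the dependence between $\sigma$ and the noise (Theorem~\ref{leverage}).
\item Diffusive volatility violates the Sobolev condition. Nevertheless, if it is independent of the noise, then the replayed process becomes equivalent to the core once the clock is discarded (Theorem~\ref{ito}).
\end{itemize}

Time changes of volatility modulated Volterra processes are discussed by \citet{BNS08}. \citet{HNS09} computed the $1/H$-variation of fractional martingales, which identifies the candidate clock, and used it to extend L\'evy's characterisation of Brownian motion. Our results are the corresponding extension of the Dambis--Dubins--Schwarz theorem. Circle homeomorphisms whose logarithmic derivative lies in $\Sob^{1/2}$ form the \emph{Weil--Petersson class} \citep{Shen18}. The closest sharp result known to us is due to \citet[Theorem 1.4]{FS25}: a quasisymmetric homeomorphism preserves the measure class of the log-correlated field on the circle exactly when it is Weil--Petersson. This is formally the case $H=0$. It involves no volatility, and its proof uses operators from Teichm\"uller theory. For fractional Gaussian measures, quasi-invariance under weighted actions of smooth diffeomorphisms goes back to \citet{Ner97}. Our method rests on causality, through the representation of \citet{Hit68}, which was applied to Volterra processes by \citet{BN03}.

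Section~\ref{sec:setup} sets up the model and reduces it to a Riemann--Liouville integral. The characterisation is proved in Section~\ref{sec:clock} and the two Dambis--Dubins--Schwarz theorems in Section~\ref{sec:dds}. Section~\ref{sec:turb} interprets the results for turbulence, and Section~\ref{sec:concl} sums up. The analytic estimates are collected in Appendix~\ref{app:wp}, and a lemma on Gaussian mixtures is proved in Appendix~\ref{app:mix}.

\section{Brownian semistationary processes and their Gaussian cores}\label{sec:setup}

\subsection{Probabilistic setup}

Throughout the paper,
\begin{equation*}
\nu\in\big(\tfrac12,1\big)\cup\big(1,\tfrac32\big),\qquad \alpha=\nu-1,\qquad H=\nu-\tfrac12,\qquad p=1/H.
\end{equation*}
Let $B$ be a two-sided Brownian motion and $\sigma$ a predictable process with respect to a filtration $\{\mathcal F_t\}_{t\in\R}$ that satisfies the usual conditions. Let $B'$ be a Brownian motion independent of both. The $\mathcal{BSS}$ process and its Gaussian core are
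\begin{equation*}
X_t=\int_{-\infty}^t g(t-s)\sigma_s\,\ud B_s,\qquad G_t=\int_{-\infty}^t g(t-s)\,\ud B'_s .
\end{equation*}
The following assumption is always in force.

\begin{assumption}\label{standing}
The kernel $g$, the volatility $\sigma$ and the horizon $T>0$ satisfy:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $g\in L^2(0,\infty)$ and $g(t)=t^\alpha L(t)$, where $L\in C^3([0,\infty))$ and $L(0)=1$.
\item Almost surely, $\sigma>0$ a.e.\ on $[0,T]$ and $\int_0^T(\sigma_s^{-2}+\sigma_s^n)\,\ud s<\infty$ for all $n\in\N$.
\item The contribution of the past, $X^-_t=\int_{-\infty}^0g(t-s)\sigma_s\,\ud B_s$, exists and has a $C^2$ version on $(0,\infty)$. The same is true with $\sigma$ replaced by $1$.
\end{enumerate}
\end{assumption}

\begin{example}
Take the gamma kernel $g(t)=t^{\nu-1}e^{-\lambda t}$, $\lambda>0$, and a c\`agl\`ad $\sigma$ with $\inf_{[0,T]}\sigma>0$ and $\sup_{s\le0}\E\{\sigma_s^2\}<\infty$. Then (iii) holds because all derivatives of $g$ are square integrable away from zero.
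\end{example}

A \emph{clock} is a continuous, strictly increasing function $\tau$ with $\tau(0)=0$. For continuous processes $\xi$ and $\eta$ we write $\xi\sim\eta$, $\xi\ll\eta$ or $\xi\perp\eta$ \emph{on $I$} if the laws of their restrictions to $I$ are equivalent, absolutely continuous or singular, respectively. We denote the $L^2$ Sobolev spaces by $\Sob^s$. In particular, on a bounded interval $I$,
\begin{equation*}
f\in\Sob^{1/2}(I)\quad\Longleftrightarrow\quad\int_I\int_I\frac{(f(x)-f(y))^2}{(x-y)^2}\,\ud x\,\ud y<\infty .
\end{equation*}
We use the standard fact that, for $\nu<\eta<2$, the $\Sob^\nu(I)$ norm of a function $F$ is controlled by $\|F\|_{L^2}+\sup_h h^{-\eta}\|\Delta_h^2F\|_{L^2}$. Here $\Delta^2_hF(u)=F(u+h)-2F(u)+F(u-h)$, with all three points in $I$. Constants $C$ may change from line to line.

\subsection{Reduction to Riemann--Liouville integrals}

Let $C^{\beta-}$ denote the functions that are H\"older continuous of every order less than $\beta$. For $x\in C^{1/2-}$, define the improper Riemann--Stieltjes integral
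\begin{equation*}
\K_ax(t)=\int_a^t(t-s)^\alpha\,\ud x(s),\qquad t\geq a .
\end{equation*}
This is $\Gamma(\nu)$ times the fractional integral of order $\alpha$ of $x-x(a)$. On functions vanishing at $a$, it is a bijection from $C^{1/2-}$ onto $C^{H-}$, and its inverse is a multiple of the fractional integral of order $-\alpha$ \citep[Theorem 2.8]{Pic11}. Both maps are non-anticipating. The process
\begin{equation*}
N_t=\int_0^t\sigma_s\,\ud B_s
\end{equation*}
has paths in $C^{1/2-}$ by (ii), and $\K_aN$ agrees with the corresponding It\^o integral \citep[Section 2]{HNS09}.

For a Brownian motion $W$, the \emph{Riemann--Liouville process} is $Z=\K_0W$. Its Cameron--Martin space on $[0,U]$ is $\CM_U=\J L^2(0,U)$, where
\begin{equation*}
\J\zeta(u)=\int_0^u(u-v)^\alpha\zeta(v)\,\ud v,\qquad\|\J\zeta\|_{\CM_U}=\|\zeta\|_{L^2}.
\end{equation*}
We have $r^{-\nu}\J\zeta(r)=\int_0^1(1-y)^\alpha\zeta(ry)\,\ud y$. The inequalities of Cauchy--Schwarz and Minkowski therefore give
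\begin{equation}\label{hardy}
|k(r)|\le Cr^H\|k\|_{\CM_U},\qquad\int_0^Ur^{-2\nu}k(r)^2\,\ud r\le C\|k\|^2_{\CM_U},
\end{equation}
with $C$ independent of $U$. We also rely on four known facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item $\CM_U=\{k\in\Sob^\nu(0,U):k(0)=0\}$, with equivalent norms. See \citet{GLY15}; for $\nu>1$, apply their description of the range of fractional integration to $k'$.
\item If $W$ is a Brownian motion in some filtration and $E$ is an adapted process with paths in $\CM_U$, then $Z+E\ll Z$ on $[0,U]$. This is Theorem 7.4 of \citet{LS01}, transported by $\K_0$.
\item A continuous centred Gaussian process $V$ satisfies $V\sim Z$ on $[0,U]$ if and only if
\begin{equation}\label{hitsuda}
V_u=\int_0^u\big((u-v)^\alpha+k_v(u-v)\big)\ud W_v
\end{equation}
for a Brownian motion $W$ and a deterministic kernel with
\begin{equation}\label{HS}
\int_0^U\|k_v\|^2_{\CM_{U-v}}\,\ud v<\infty .
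\end{equation}
In that case $V|_{[0,u]}$ and $W|_{[0,u]}$ have the same closed linear span for each $u$. This is the theorem of \citet{Hit68}, again transported by $\K_0$.
\item Two Gaussian measures are equivalent or singular. Two centred ones whose covariance operators are bounded, boundedly invertible, and differ by a Hilbert--Schmidt operator are equivalent. This is the Feldman--H\'ajek theorem \citep{Bog98}.
\end{enumerate}

The first lemma separates the rough part of $X$ from the rest. Similar decompositions appear in \citet{Sau17}.

\begin{lemma}\label{decomp}
There is a continuous adapted process $\zeta$ such that $X=\K_0N+\J\zeta+X^-$ on $(0,T]$.
\end{lemma}

\begin{proof}
The convolution of $t^{-\alpha}$ and $t^\alpha$ is $c_\alpha t$ with $c_\alpha>0$. The convolution of $t^{-\alpha}$ and $g(t)-t^\alpha$ is
\begin{equation*}
\Phi(t)=t\int_0^1(1-y)^{-\alpha}y^\alpha\big(L(ty)-1\big)\ud y ,
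\end{equation*}
which is $C^3$ with $\Phi(0)=\Phi'(0)=0$. Hence $g(t)-t^\alpha=\J\kappa(t)$ with $\kappa=\Phi''/c_\alpha\in C^1$. By Fubini's theorem we may take $\zeta_t=\int_0^t\kappa(t-s)\,\ud N_s$, which is continuous by partial integration.
\end{proof}

Partial integration also shows that $\int_0^{t_0}g(t-s)\,\ud N_s$ is $C^2$ in $t>t_0$. Thus Assumption~\ref{standing} persists when the time origin is moved to $t_0\in(0,T)$.

A bounded record does not reveal the infinite past, so (F3) does not apply to it directly. Part (b) of the next lemma removes this obstacle by conditioning.

\begin{lemma}\label{local}
Let $\sigma$ be deterministic and $0\le t_0<a<t_1<b\le T$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $X\sim\K_{t_0}N$ on $[a,b]$.
\item The conditional law of $X|_{[t_1,b]}$ given $X|_{[a,t_1]}$ is almost surely equivalent to a translate of the law of $\K_{t_1}N$.
\end{enumerate}
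\end{lemma}

\begin{proof}
(a) We may take $t_0=0$. Let $\chi$ be smooth, equal to $0$ near $0$ and to $1$ on $[a,T]$. Then $\chi X^-$ is the image under $\J$ of the continuous function $c_\alpha^{-1}t^{-\alpha}*(\chi X^-)''$. By Lemma~\ref{decomp}, on $[a,b]$ we have $X=\K_0(N+\int_0^\cdot\widetilde\zeta_s\,\ud s)$ with $\widetilde\zeta$ continuous and adapted. Since $\int_0^T\widetilde\zeta_s^2\sigma_s^{-2}\,\ud s<\infty$, the Girsanov theorem underlying (F2) gives $N+\int_0^\cdot\widetilde\zeta_s\,\ud s\ll N$. Thus $X\ll\K_0N$ on $[a,b]$, and (F4) turns this into equivalence.

(b) Equivalent joint laws have almost surely equivalent conditional laws. By (a) we may therefore replace $X$ with $X^0=\K_0N$. Fix $a'\in(a,t_1)$ and now let $\chi$ be smooth, equal to $0$ on $[0,a]$ and to $1$ on $[a',T]$. Write $N=N^1+N^2$, where $\K_0N^1=\chi X^0$ and $\K_0N^2=(1-\chi)X^0$. For $t\in[t_1,b]$,
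\begin{equation}\label{split}
X^0_t=\int_0^{t_1}(t-s)^\alpha\,\ud N^1_s+\K_{t_1}(N-N^2)(t).
\end{equation}
The first term is a function of $X^0|_{[a,t_1]}$. On $[t_1,b]$, the process $N^2_t$ is a constant multiple of $\int_0^{a'}(t-s)^{-\alpha-1}(1-\chi(s))X^0_s\,\ud s$, so it is smooth and determined by $N|_{[0,t_1]}$. Because $1/\sigma\in L^2$, the Cameron--Martin theorem shows that, given $N|_{[0,t_1]}$, the second term of \eqref{split} is equivalent in law to $\K_{t_1}N$. It remains to average over the conditional law of $N|_{[0,t_1]}$ given $X^0|_{[a,t_1]}$.
\end{proof}

\begin{remark}
Both lemmas apply to $G$, by taking $\sigma=1$. They also hold, with $\zeta=0$, for the fractional martingale $\K_0N$ and for fractional Brownian motion in its Mandelbrot--Van Ness representation. These two processes may replace $X$ and $G$, respectively, in all results below.
\end{remark}

\section{Amplitude versus intensity}\label{sec:clock}

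\subsection{Characterisation of the admissible clocks}

\begin{theorem}\label{main}
Let $\sigma$ be deterministic, let $\tau$ be a clock on $[0,T]$, and let $c>0$. Then $X\sim c\,G\circ\tau$ on every compact subinterval of $(0,T)$ if and only if
\begin{equation}\label{WP}
c^p\tau=\sigma^{p+}\qquad\textrm{and}\qquad\log\sigma\in\Sob^{1/2}_\loc(0,T).
\end{equation}
Otherwise $X\perp c\,G\circ\tau$ on some compact subinterval. In particular, the only possible clock with $\tau(T)=1$ is the relative volatility $\widetilde\sigma^{p+}_{\cdot,T}$.
\end{theorem}

To prepare for the proof, let us replay $\K_0N$ on the clock $\tau=\sigma^{p+}$. Put
\begin{equation}\label{business}
\rho=\tau^{-1},\qquad f=\log\rho'=-p\log\sigma\circ\rho,\qquad W_u=\int_0^{\rho(u)}\sigma_s^{p/2}\,\ud B_s .
\end{equation}
Then $W$ is a Brownian motion and $N\circ\rho=\int_0^\cdot e^{-\alpha f}\,\ud W$. Hence
\begin{equation}\label{replay}
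V_u:=\K_0N(\rho(u))=\int_0^u\bigg(\frac{\rho(u)-\rho(v)}{\rho'(v)}\bigg)^\alpha\ud W_v .
\end{equation}
This has the form \eqref{hitsuda}, with
\begin{equation}\label{kernel}
\begin{gathered}
k_v(r)=r^\alpha\big(Q(v,r)^\alpha-1\big),\\
Q(v,r)=\frac1r\int_0^re^{D(v,x)}\,\ud x,\qquad D(v,r)=f(v+r)-f(v).
\end{gathered}
\end{equation}
For $\alpha=0$ the kernel $k$ would vanish, which is the classical theorem. For $\alpha\neq0$ its size is described by the following result, proved in Appendix~\ref{app:wp}.

\begin{proposition}\label{core}
Let $\rho$ be an absolutely continuous clock on $[0,U]$ with $\rho'=e^f>0$ a.e., and define $k$ by \eqref{kernel}.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $f\in\Sob^{1/2}(0,U)$, then $\log(\rho^{-1})'\in\Sob^{1/2}(0,\rho(U))$.
\item If $f\in\Sob^{1/2}(0,U)$, then \eqref{HS} holds.
\item If \eqref{HS} holds, then $f\in\Sob^{1/2}_\loc(0,U)$.
\end{enumerate}
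\end{proposition}

\begin{proof}[Proof of Theorem~\ref{main}]
Replacing $\sigma$ with $\sigma/c$, we may assume that $c=1$. The assertion about singularity follows from the rest by (F4).

\emph{Sufficiency.} Assume \eqref{WP} and let $0<t_0<a<b<T$. Proposition~\ref{core}(a), applied to $\tau$, shows that $f\in\Sob^{1/2}(\tau(t_0),\tau(b))$. Move the two time origins to $t_0$ and $\tau(t_0)$. Then \eqref{replay}, Proposition~\ref{core}(b) and (F3) yield
\begin{equation*}
\K_{t_0}N\sim(\K_{\tau(t_0)}B')\circ\tau\quad\textrm{on }[t_0,b].
\end{equation*}
Lemma~\ref{local}(a), applied to $X$ and to $G$, now gives $X\sim G\circ\tau$ on $[a,b]$.

\emph{Necessity.} Let $0<a<t_1<b<T$ and suppose that $X\sim G\circ\tau$ on $[a,b]$. Condition both processes on their values on $[a,t_1]$. By Lemma~\ref{local}(b), some translates of $\K_{t_1}N$ and $(\K_{\tau(t_1)}B')\circ\tau$ are equivalent on $[t_1,b]$. Taking differences of two independent copies and dividing by $\sqrt2$ removes the translations. Now move the time origins to $t_1$ and $\tau(t_1)$, keeping the notation. With $\rho=\tau^{-1}$ and $U=\tau(b)$, we have
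\begin{equation*}
V:=(\K_0N)\circ\rho\sim Z\quad\textrm{on }[0,U].
\end{equation*}
By (F3), $V$ has a representation \eqref{hitsuda}--\eqref{HS} with some $W$ and $k$.

The closed linear span of $W|_{[0,\tau(t)]}$ is that of $\K_0N|_{[0,t]}$. It is therefore that of $N|_{[0,t]}$, and so that of the increments of $B$ on $[0,t]$. Write $W_U=\int_0^b\theta_s\,\ud B_s$ with deterministic $\theta$. Projecting onto these spans gives
\begin{equation*}
W_{\tau(t)}=\int_0^t\theta_s\,\ud B_s,\qquad\tau(t)=\int_0^t\theta_s^2\,\ud s .
\end{equation*}
Equality of the spans also forces $\theta\neq0$ a.e. Thus $\tau$ and $\rho$ are absolutely continuous, and $\rho'=\theta^{-2}\circ\rho$. Comparing the two Wiener integrals that represent $V_u$, we obtain
\begin{equation}\label{compare}
\big(\rho(u)-\rho(v)\big)^\alpha\,\frac{\sigma_{\rho(v)}}{\theta_{\rho(v)}}=(u-v)^\alpha+k_v(u-v).
\end{equation}
Both sides are continuous in $u>v$, so for a.e.\ $v$ this holds for all $u\in(v,U]$.

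Divide \eqref{compare} by $(u-v)^\alpha$ and let $u\downarrow v$. By \eqref{hardy} the right-hand side tends to $1$, whence $\sigma=\theta|\theta|^{2\alpha}$ a.e. This says that $\theta>0$ and $\tau'=\sigma^p$. Now \eqref{compare} shows that $k$ is the kernel \eqref{kernel}. Parts (c) and (a) of Proposition~\ref{core} give $\log\sigma\in\Sob^{1/2}_\loc$. In the original coordinates, both conclusions hold on $(t_1,b)$. Letting $t_1\downarrow0$ and $b\uparrow T$ proves \eqref{WP}.
\end{proof}

\subsection{Random volatility and random clocks}

If $\sigma$ is independent of $B$, then Theorem~\ref{main} applies conditionally on $\sigma$. The dichotomy carries over to the unconditional law of $X$, because power variation reveals the clock.

\begin{corollary}\label{random}
Suppose that $\sigma$ is independent of $B$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\log\sigma\in\Sob^{1/2}_\loc(0,T)$ a.s., then $X\sim G\circ\sigma^{p+}$ on every compact subinterval of $(0,T)$.
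\item If $\log\sigma\notin\Sob^{1/2}_\loc(0,T)$ a.s., then $X\perp G\circ\tau$ on $(0,T)$ for every random clock $\tau$ that is independent of $G$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows by integrating over $\sigma$.

For (b), consider sums of $p$-th absolute powers of increments along the dyadic partitions of $[0,T]$, taken between partition points $0<a<b<T$. Additive terms that are H\"older continuous of order greater than $H$ do not affect their limits. By Lemma~\ref{decomp} and \citet[Theorem 2.6]{HNS09}, applied conditionally on $\sigma$, the sums for $X$ converge in probability to $c_H\int_a^b\sigma_s^p\,\ud s$, where $c_H>0$ depends only on $H$.

The sums for $G\circ\tau$ converge in probability to $c_H(\tau(b)-\tau(a))$. To see this, condition on $\tau$ and replace $G$ with fractional Brownian motion. The sum becomes $\sum_i\ell_i|\xi_i|^p$, where the $\ell_i$ are the lengths of the image intervals and the $\xi_i$ are identically distributed Gaussian variables. Their correlations tend to zero uniformly over pairs of intervals at distance at least $\varepsilon$, for each $\varepsilon>0$. Hence the variance of the sum tends to zero. The case $\sigma=1$ identifies the constant.

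Passing to a subsequence, we obtain a measurable functional $\Theta$ with $\Theta(X)=\sigma^{p+}$ and $\Theta(G\circ\tau)=\tau$ a.s. Disintegrate both laws with respect to $\Theta$. Given $\Theta=\vartheta$, the second law is that of $G\circ\vartheta$. The first is a mixture over the past of $\sigma$, and by Lemma~\ref{local}(a) its components are mutually equivalent on compact subintervals. By Theorem~\ref{main} the two conditional laws are singular. So are the unconditional laws.
\end{proof}

\begin{example}\label{examples}
Case (a) includes every positive $\sigma$ that is H\"older continuous of order greater than $\frac12$. It also includes unbounded volatilities with a singularity of the form $|\log|t-t_0||$.

On the other hand, if $f\in\Sob^{1/2}(\R)$, then $r^{-1}\int(f(v+r)-f(v))^2\,\ud v\to0$ as $r\downarrow0$, by Plancherel's theorem and dominated convergence. This fails near a jump. For a continuous semimartingale, the same expression over an interval converges in probability to the quadratic variation \citep{RV95}. Hence case (b) includes volatilities with a jump in $(0,T)$, and positive continuous semimartingales with non-zero quadratic variation.
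\end{example}

\section{Dambis--Dubins--Schwarz theorems}\label{sec:dds}

The classical theorem does not claim that the Brownian motion is independent of its clock. We now study the replayed process $X\circ\rho$ in the same spirit. In this section, Assumption~\ref{standing} holds for every $T$, the volatility is positive and continuous on $[0,\infty)$, and $\sigma^{p+}_\infty=\infty$. The last condition can be arranged by freezing $\sigma$ after the observation period. We keep the notation \eqref{business}. The process $W$ is a Brownian motion in the filtration $\{\mathcal F_{\rho(u)}\}_{u\geq0}$, to which $f$ is adapted.

\subsection{H\"older continuous volatility with leverage}

\begin{theorem}\label{leverage}
Suppose that the paths of $\sigma$ on $[0,\infty)$ are locally H\"older continuous of some order $\gamma>\frac12$. Then $X\circ\rho\ll G$ on every compact subinterval of $(0,\infty)$.
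\end{theorem}

The integrand in \eqref{replay} now anticipates $W$, so we argue path by path. The estimate is in the spirit of paracomposition \citep{Ali86}.

\begin{proof}
Fix $0<u_0<U$. We may assume that $\gamma<1$. Choose $\beta<\frac12$ with $\beta+\gamma>1$ and put $\eta=\alpha+\beta+\gamma\in(\nu,2)$. Constants in this proof depend on the path.

The It\^o integral $\int e^{-\alpha f}\,\ud W$ coincides with the Young integral. Thus \eqref{replay} holds as an improper Young integral. We claim that $E=V-Z$ satisfies
\begin{equation}\label{zygmund}
|\Delta_h^2E(u)|\le Ch^\eta\quad\textrm{on }[0,U].
\end{equation}
For $j=0,1,2$ and $v\le y$, set
\begin{equation*}
\psi_j(y,v)=e^{jf(y)-\alpha f(v)}\bigg(\int_0^1e^{f(v+x(y-v))}\,\ud x\bigg)^{\alpha-j}.
\end{equation*}
Then
\begin{equation*}
e^{jf(y)-\alpha f(v)}\big(\rho(y)-\rho(v)\big)^{\alpha-j}=(y-v)^{\alpha-j}\psi_j(y,v).
\end{equation*}
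The function $\psi_j(y,\cdot)$ is $\gamma$-H\"older uniformly in $y$, and $\psi_j(y,y)=1$. The inequality of \citet{You36} states that $|\int_I\varphi\,\ud W|\le C(\|\varphi\|_\infty|I|^\beta+[\varphi]_\gamma|I|^{\beta+\gamma})$, where $[\varphi]_\gamma$ is the H\"older seminorm on $I$. For intervals $I\subset[y-2r,y-r]\cap[0,U]$ it gives
\begin{equation}\label{young}
\begin{aligned}
\bigg|\int_I(y-v)^{\alpha-j}\psi_j(y,v)\,\ud W_v\bigg|&\le Cr^{\alpha+\beta-j},\\
\bigg|\int_I(y-v)^{\alpha-j}\big(\psi_j(y,v)-1\big)\ud W_v\bigg|&\le Cr^{\eta-j}.
\end{aligned}
\end{equation}

Fix $u$ and $h$, let $y\in[u-h,u+h]$, and split the integral that defines $E(y)$ at $u_*=\max\{u-2h,0\}$. Summing the second bound in \eqref{young}, with $j=0$, over dyadic $r\le3h$ shows that the part over $[u_*,y]$ is $O(h^\eta)$. The remaining part is $F(\rho(y))-F_0(y)$, where
\begin{equation*}
F(x)=\int_0^{u_*}\big(x-\rho(v)\big)^\alpha e^{-\alpha f(v)}\,\ud W_v,\qquad F_0(y)=\int_0^{u_*}(y-v)^\alpha\,\ud W_v .
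\end{equation*}
These functions are smooth in the relevant range. Since $\alpha+\beta<1$ and $\eta<2$, summing \eqref{young} over $r=h,2h,4h,\ldots$ gives
\begin{equation*}
|F^{(j)}(\rho(y))|\le Ch^{\alpha+\beta-j}\quad(j=1,2),\qquad\big|e^{2f(y)}F''(\rho(y))-F_0''(y)\big|\le Ch^{\eta-2}.
\end{equation*}
Recall that $|e^{f(y)}-e^{f(u)}|\le Ch^\gamma$. The derivative of $F\circ\rho-F_0$ therefore differs by $O(h^{\eta-1})$ from $e^{f(u)}F'(\rho(y))-F_0'(y)$. The derivative of this last function is $e^{f(u)+f(y)}F''(\rho(y))-F_0''(y)=O(h^{\eta-2})$. Thus $(F\circ\rho-F_0)'$ has oscillation $O(h^{\eta-1})$ on $[u-h,u+h]$, and \eqref{zygmund} follows.

As $E$ is continuous and $E(0)=0$, (F1) shows that $E\in\CM_U$. Let $\chi$ be smooth, equal to $0$ near $0$ and to $1$ on $[u_0,U]$. By Lemma~\ref{decomp},
\begin{equation*}
X\circ\rho=Z+E+(\J\zeta)\circ\rho+\chi\cdot(X^-\circ\rho)\quad\textrm{on }[u_0,U].
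\end{equation*}
Composition with a $C^{1+\gamma}$ diffeomorphism preserves $\Sob^\nu$, because $\nu<1+\gamma$. So the last three terms have paths in $\CM_U$, and they are adapted. By (F2) and Lemma~\ref{local}(a), $X\circ\rho\ll Z\sim G$ on $[u_0,U]$.
\end{proof}

\begin{remark}
By Kolmogorov's criterion, the H\"older condition follows from Assumption 4.2 of \citet{BNPS14}, under which they prove their central limit theorem. The exponent cannot be lowered. Indeed, let $\log\sigma_t=\sum_{j\geq0}2^{-j/2}\cos(2^jt)$. This function is $\frac12$-H\"older but not in $\Sob^{1/2}_\loc$, so Theorem~\ref{main} gives singularity.
\end{remark}

\subsection{Semimartingale volatility}

\begin{theorem}\label{ito}
Suppose that $\sigma$ is independent of $B$. Suppose also that on $[0,\infty)$ it is a continuous semimartingale whose finite variation part and quadratic variation are locally Lipschitz. Then $X\circ\rho\sim G$ on every interval $[u_0,U]$ with $0<u_0<U$.

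If the quadratic variation is strictly increasing, then nevertheless $X\circ\rho\perp G$ on $[u_0,U]$ conditionally on $\sigma$, almost surely.
\end{theorem}

Thus a mixture of Gaussian laws, each singular to the law of the core, is equivalent to it. The proof uses the following criterion, established in Appendix~\ref{app:mix}. Let $\|\cdot\|_{(q)}$ denote the Schatten norms, and let $\mathcal S$ be the Hilbert space of symmetric Hilbert--Schmidt operators on $\ell^2$. Write $\Ga_S$ for the centred Gaussian measure on $\R^\N$ with covariance matrix $S$.

\begin{lemma}\label{mixture}
Let $\Sigma$ be a random symmetric operator on $\ell^2$ with $\|\Sigma\|_{(4)}<\infty$ a.s. Suppose that there is a non-negative Hilbert--Schmidt operator $\mathcal C$ on $\mathcal S$ such that
\begin{equation}\label{subgauss}
\E\{\exp\tr(\Sigma R)\}\le\exp\big(\tfrac12\langle R,\mathcal CR\rangle\big)\quad\textrm{for all $R\in\mathcal S$ of finite rank.}
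\end{equation}
Let $O$ be a Borel set with $\Ga_1(O)=0$. Then, almost surely, $\Ga_S(O)=0$ for every positive invertible $S$ such that $S-1-\Sigma\in\mathcal S$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{ito}]
The second assertion follows from Example~\ref{examples} and Theorem~\ref{main}, applied on $(\rho(u_0),\rho(U))$.

For the first, Lemma~\ref{local}(a) gives $X\circ\rho\sim V$ on $[u_0,U]$ conditionally on $\sigma$, and hence unconditionally. It therefore suffices to show that $V\sim Z$ on $[0,U]$. We extend $f|_{[0,U]}$ to a compactly supported function in $C^{1/2-}(\R)$.

\emph{Step 1: the conditional covariance.} For a function $\phi(v,r)$, define a kernel $k^\phi$ and an operator $\Lambda(\phi)$ on $L^2(0,U)$ by
\begin{equation}\label{Lambda}
k^\phi_v(r)=\int_0^rx^{\alpha-1}\phi(v,x)\,\ud x,\qquad\J\Lambda(\phi)\zeta(u)=\int_0^uk^\phi_v(u-v)\zeta(v)\,\ud v .
\end{equation}
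Differentiation shows that the kernel \eqref{kernel} is $k^{\phi_f}$. The function $\phi_f$ and its linearisation in $f$ are
\begin{equation}\label{phi}
\phi_f=\alpha\big(Q^{\alpha-1}e^D-1\big),\qquad\phi^0_f=\alpha\big(D+(\alpha-1)\overline D\big),
\end{equation}
where $\overline D(v,r)=\int_0^1D(v,xr)\,\ud x$.

The operator $\Lambda=\Lambda(\phi_f)$ is bounded by Lemma~\ref{bounded}. Identify $L^2(0,U)$ with $\ell^2$ through a smooth orthonormal basis $(\zeta_i)$. Encode a path $x\in C^{H-}$ with $x(0)=0$ by the numbers $\int_0^U\zeta_i\,\ud(\K_0^{-1}x)$. This map is Borel and injective. It sends the law of $Z$ to $\Ga_1$, and the conditional law of $V$ given $\sigma$ to $\Ga_S$, where
\begin{equation*}
S=(1+\Lambda)(1+\Lambda)^* .
\end{equation*}

\emph{Step 2: linearisation.} Put $\Lambda_0(f)=\Lambda(\phi_f^0)$. This operator is linear in $f$ and depends only on $f|_{[0,U]}$. Fix $\gamma_0\in(|\alpha|,\frac12)$ and $\gamma_1\in(\frac12,1-\gamma_0)$. By Lemmas~\ref{energy}, \ref{finite} and \ref{bounded},
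\begin{equation}\label{two}
\|\Lambda_0(f)\|_{(2)}\le C\|f\|_{\Sob^{1/2}}\le C\|f\|_{C^{\gamma_1}},\qquad\|\Lambda_0(f)\|_{(\infty)}\le C\|f\|_{C^{\gamma_0}},
\end{equation}
for any function $f$, with the norms taken on $[0,U]$.

Choose $\gamma<\frac12$ with $2\gamma>\gamma_0+\gamma_1$ and $4\gamma>1+2|\alpha|$. Our $f$ is $\gamma$-H\"older, so $f=\sum_{j\geq0}f_j$ with $\|f_j\|_{C^{\gamma_i}}\le C2^{j(\gamma_i-\gamma)}$ for $i=0,1$. Since $\|\cdot\|_{(4)}^2\le\|\cdot\|_{(2)}\|\cdot\|_{(\infty)}$, the bounds \eqref{two} give $\sum_j\|\Lambda_0(f_j)\|_{(4)}<\infty$. Hence $\|\Lambda_0(f)\|_{(4)}<\infty$.

The remainder $\widetilde\phi=\phi_f-\phi_f^0$ is $O(r^{2\gamma})$ and is $\gamma$-H\"older in $r$. For $0<y<1$ it therefore satisfies
\begin{equation*}
|\widetilde\phi(v,r+yr)-\widetilde\phi(v,r)|\le Cr^\gamma\min\{r,y\}^\gamma .
\end{equation*}
Its energy \eqref{E} is thus at most $C\int_0^Ur^{4\gamma-2|\alpha|-2}\,\ud r<\infty$. By Lemma~\ref{energy}, $\Lambda-\Lambda_0(f)$ is Hilbert--Schmidt. It follows that $\|\Lambda\|_{(4)}<\infty$, so $\Lambda\Lambda^*$ is Hilbert--Schmidt too.

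By It\^o's formula and time change, $f$ is on $[0,U]$ the sum of a Lipschitz function and a continuous local martingale $M$ with $M_0=0$ and Lipschitz quadratic variation. By \eqref{two}, the Lipschitz part contributes a Hilbert--Schmidt operator. Altogether,
\begin{equation*}
S-1-\Sigma(M)\in\mathcal S,\qquad\textrm{where }\Sigma(x)=\Lambda_0(x)+\Lambda_0(x)^*,
\end{equation*}
and $\|\Sigma(M)\|_{(4)}<\infty$. The operator $\J(1+\Lambda)$ has the kernel in \eqref{replay}. After the substitution $s=\rho(v)$ it becomes $\J$ preceded by multiplication by a positive function, so it is injective. Since $\Lambda$ is compact, $1+\Lambda$ and $S$ are invertible.

\emph{Step 3: averaging over the volatility.} Let $M^K=\int_0^\cdot\mathbf 1\{\ud\langle M\rangle/\ud u\le K\}\,\ud M$. Almost surely, $M^K=M$ on $[0,U]$ for all large $K\in\N$. Define $\mathcal T:L^2(0,U)\to\mathcal S$ by $\mathcal T\zeta=\Sigma(\int_0^\cdot\zeta)$. By \eqref{two}, $\mathcal T$ factors through the embedding $\Sob^1(0,U)\subset\Sob^{1/2}(0,U)$, whose $n$-th singular value is $O(n^{-1/2})$. Hence $\mathcal T\mathcal T^*$ is Hilbert--Schmidt.

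For $R\in\mathcal S$ of finite rank,
\begin{equation*}
\tr\big(\Sigma(M^K)R\big)=\int_0^U(\mathcal T^*R)(u)\,\ud M^K_u\quad\textrm{a.s.}
\end{equation*}
Indeed, this holds by definition for the dyadic piecewise linear interpolations of $M^K$. The left-hand sides converge by the second bound in \eqref{two}, and the right-hand sides by the It\^o isometry. The exponential supermartingale now gives \eqref{subgauss} for $\Sigma(M^K)$, with $\mathcal C=K\mathcal T\mathcal T^*$.

Applying Lemma~\ref{mixture} for every $K$, we conclude that the mixture $\E\{\Ga_S\}$ is absolutely continuous with respect to $\Ga_1$. Each $\Ga_S$ is quasi-invariant under translations by $\ell^2$, and so is the mixture. The set where its density is positive is therefore invariant under these translations, up to null sets. By the Gaussian zero--one law it has full measure, which proves equivalence.
\end{proof}

\section{Application to refined similarity in turbulence}\label{sec:turb}

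The hypothesis of \citet{Kol62} states that a velocity increment, divided by the cube root of the dissipation accumulated over the same interval, has a universal law and is independent of that dissipation. \citet{SS94} studied it for general stochastic processes. A version for whole paths asks that the velocity be a universal process with $H=\frac13$, run on an independent clock. Our results show how much of this version holds, up to equivalence of laws, in the $\mathcal{BSS}$ model with $\nu=\frac56$.

Firstly, the clock has to be $\widetilde\sigma^{3+}_{\cdot,T}$. For the gamma kernel, realised relative cubic variation estimates it uniformly, by Theorem 3.1 of \citet{BNPS14}. The quantity $\widetilde\sigma^{2+}_{\cdot,T}$, which they interpret as relative energy dissipation, coincides with it only when $\sigma$ is constant.

Secondly, for volatility independent of the noise, the full hypothesis holds on compact subintervals exactly when $\log\sigma\in\Sob^{1/2}_\loc$, in the sense of Corollary~\ref{random}. In that case no amount of sampling within such an interval decides with certainty whether amplitude or intensity is being modulated.

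Thirdly, for diffusive volatility the two halves of the hypothesis come apart. By Theorem~\ref{ito} the replayed velocity belongs to a universal measure class, but its joint law with the volatility is singular to the product of the marginals. Universality survives and independence does not.

\section{Conclusion}\label{sec:concl}

Outside the semimartingale case, modulating amplitude and modulating intensity are different operations. For a given volatility path they lead to the same null sets precisely when the relative volatility of order $1/H$ is locally a Weil--Petersson homeomorphism and is used as the clock. If only the replayed path is retained, the Dambis--Dubins--Schwarz theorem survives up to a change of measure for H\"older volatility with leverage and for independent semimartingale volatility.

We have not determined the law of the replayed path for diffusive volatility with leverage, or its unconditional law when the volatility is rougher than Brownian motion. Kernels whose slowly varying factor is not smooth at zero are also outside our assumptions.

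\appendix

\section{Estimates for Weil--Petersson clocks}\label{app:wp}

We use the notation \eqref{kernel}, \eqref{Lambda} and \eqref{phi}. Let $\mu(\ud v,\ud r)=r^{-2}\,\ud v\,\ud r$ on $\R\times(0,\infty)$, and let $\|\cdot\|_n$ be the norm of $L^n(\mu)$. Then $\|D\|_2$ is a multiple of the $\Sob^{1/2}$ seminorm of $f$. The space $\mathcal A=\bigcap_{2\le n<\infty}L^n(\mu)$ is closed under multiplication. For fixed $y\in(0,1]$, write $F^*(v,r)=F(v+r,yr)$. A change of variables and the additivity of the integral give
\begin{gather}
\|F^*\|_n=y^{1/n}\|F\|_n,\label{scale}\\
(1+y)\,Q(v,r+yr)=Q+ye^DQ^*,\label{cocycle}
\end{gather}
where omitted arguments are $(v,r)$.

The first lemma is a form of the exponential integrability of $\Sob^{1/2}$ functions, which is familiar from Weil--Petersson theory \citep{Shen18}. It allows us to treat unbounded volatility.

\begin{lemma}\label{expint}
If $f\in\Sob^{1/2}(\R)$, then $D\in\mathcal A$ and $Q^ae^{bD}-1\in\mathcal A$ for all $a,b\in\R$.
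\end{lemma}

\begin{proof}
Let $n\geq4$, $\frac1s=\frac12-\frac1n$ and $\omega(x)=\min\{|x|^{1/2},|x|^{-1/(2n)}\}$. Put
\begin{equation*}
F(r)=\big\|\omega(r\xi)|\xi|^{1/2}\hat f(\xi)\big\|_{L^2(\ud\xi)}.
\end{equation*}
By the Hausdorff--Young and H\"older inequalities,
\begin{equation*}
\|D(\cdot,r)\|_{L^n(\R)}\le CF(r)\bigg\|\frac{\min\{|r\xi|,1\}}{|\xi|^{1/2}\omega(r\xi)}\bigg\|_{L^s(\ud\xi)}\le CF(r)\,r^{1/n}\sqrt n ,
\end{equation*}
with $C$ independent of $n$. Moreover, $F\le C\|D\|_2$ and $\int_0^\infty F(r)^2\,\ud r/r\le Cn\|D\|_2^2$. Hence $\|D\|_n\le C\sqrt n\,\|D\|_2$. Expanding $\Psi_\lambda(x)=\cosh(\lambda x)-1$ in a power series, we find that $\int\Psi_\lambda(D)\,\ud\mu<\infty$ for all $\lambda$.

For $\lambda\geq1$ the function $x\mapsto\Psi_\lambda(\log x)$ is convex. By Jensen's inequality,
\begin{equation*}
\int\Psi_\lambda(\log Q)\,\ud\mu\le\int\frac1r\int_0^r\Psi_\lambda(D(v,x))\,\ud x\,\ud\mu=\frac12\int\Psi_\lambda(D)\,\ud\mu .
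\end{equation*}
By convexity of $\Psi_\lambda$, the function $\Psi_\lambda(a\log Q+bD)$ is then integrable for every $\lambda$. Finally, $|e^x-1|^n\le C_n\Psi_n(x)$ for $n\geq2$.
\end{proof}

Define the energy of a function $\phi$ by
\begin{equation}\label{E}
\mathcal E(\phi)=\int_{(0,U)^2}\bigg(\phi(v,r)^2+\mathbf 1_{\{\alpha>0\}}\int_0^1\frac{\big(\phi(v,r+yr)-\phi(v,r)\big)^2}{y^{1+2\alpha}}\,\ud y\bigg)\ud\mu .
\end{equation}

\begin{lemma}\label{energy}
If $\mathcal E(\phi)<\infty$, then $\|\Lambda(\phi)\|_{(2)}^2=\int_0^U\|k^\phi_v\|^2_{\CM_{U-v}}\,\ud v\le C\mathcal E(\phi)$.
\end{lemma}

\begin{proof}
The operator $\Lambda(\phi)$ has the Volterra kernel $(\J^{-1}k_v^\phi)(u-v)$, which gives the equality. Fix $v$ and let $\psi(r)=r^{\alpha-1}\phi(v,r)$ be the derivative of $k_v^\phi$. For a.e.\ $v$ it is integrable, by the Cauchy--Schwarz inequality.

If $\alpha<0$, then $\J^{-1}k_v^\phi(r)$ is a constant multiple of
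\begin{equation*}
\int_0^r(r-x)^{-\alpha-1}\psi(x)\,\ud x=\int_0^1(1-y)^{-\alpha-1}y^\alpha\,\frac{\phi(v,ry)}{ry}\,\ud y .
\end{equation*}
The claim follows from Minkowski's inequality, since $\int_0^1(1-y)^{-\alpha-1}y^{\alpha-1/2}\,\ud y<\infty$.

If $\alpha>0$, then (F1) gives
\begin{equation*}
\|k_v^\phi\|^2_{\CM_U}\le C\int_0^U\psi(r)^2\,\ud r+C\iint_{0<r<r'<U}\frac{(\psi(r')-\psi(r))^2}{(r'-r)^{1+2\alpha}}\,\ud r\,\ud r' .
\end{equation*}
The first integral and the pairs with $r'>2r$ contribute at most $C\int_0^Ur^{-2\alpha}\psi^2\,\ud r=C\int_0^U\phi^2r^{-2}\,\ud r$. For the other pairs, write $r'=r+yr$ and use
\begin{equation*}
|\psi(r')-\psi(r)|\le Cr^{\alpha-1}\big(|\phi(v,r')-\phi(v,r)|+y|\phi(v,r)|\big).
\end{equation*}
Integration over $v$ completes the proof.
\end{proof}

\begin{lemma}\label{finite}
If $f\in\Sob^{1/2}(\R)$, then $\mathcal E(\phi_f)<\infty$ and $\mathcal E(\phi_f^0)\le C\|D\|_2^2$.
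\end{lemma}

\begin{proof}
We have $\phi_f\in\mathcal A$ by Lemma~\ref{expint}, and $\|\overline D\|_2\le\|D\|_2$ by Jensen's inequality. This settles the case $\alpha<0$. Let $\alpha>0$, and write $\nabla F=F(v,r+yr)-F(v,r)$.

By \eqref{cocycle}, the ratio $Q(v,r+yr)/Q$ is at least $\frac12$, and it differs from $1$ by at most $y|e^DQ^{-1}Q^*-1|$. The function $x^{\alpha-1}$ is bounded and Lipschitz on $[\frac12,\infty)$, and $\nabla D=D^*$. Therefore
\begin{equation*}
|\nabla\phi_f|\le CQ^{\alpha-1}e^D\,|e^{D^*}-1|+Cy\,\big|Q^{\alpha-2}e^{2D}Q^*-Q^{\alpha-1}e^D\big| .
\end{equation*}
By Lemma~\ref{expint} and \eqref{scale}, the second term has $L^2(\mu)$ norm $O(y)$. For the first term, choose $n\in(2,1/\alpha)$ and $m$ with $\frac1m+\frac1n=\frac12$. Its norm is at most
\begin{equation*}
C\|e^{D^*}-1\|_2+C\|\phi_f\|_m\|e^{D^*}-1\|_n=O(y^{1/n}).
\end{equation*}
Since $2/n>2\alpha$, the integral over $y$ in \eqref{E} converges.

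In the linear case, $\nabla\overline D=\frac y{1+y}(D+\overline D^*-\overline D)$. Hence $\|\nabla\phi^0_f\|_2\le Cy^{1/2}\|D\|_2$, which suffices because $2\alpha<1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{core}]
For (a) and (b), extend $f$ to an element of $\Sob^{1/2}(\R)$.

(a) The inverse of $\rho$ is absolutely continuous, with logarithmic derivative $-f\circ\rho^{-1}$. By a change of variables, the double integral defining its $\Sob^{1/2}$ seminorm is at most $2\int D^2e^DQ^{-2}\,\ud\mu$. This is finite by Lemma~\ref{expint}.

(b) The functions $k_v$ and $k_v^{\phi_f}$ have the same derivative in $r>0$. Since $Q^\alpha-1\in L^2(\mu)$, for a.e.\ $v$ there is a sequence $r\downarrow0$ along which $|Q^\alpha-1|\le r^{1/2}$, and hence $k_v(r)\to0$. So the two functions agree. Now apply Lemmas~\ref{energy} and \ref{finite}.

(c) By \eqref{hardy} and \eqref{HS}, the function $\varepsilon=|Q^\alpha-1|$ is square integrable with respect to $\mu$ on $\{0<v<v+r<U\}$. Taking $y=1$ in \eqref{cocycle} gives
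\begin{equation*}
e^{D(v,r)}=\frac{2Q(v,2r)-Q(v,r)}{Q(v+r,r)} .
\end{equation*}
Because $\alpha\neq0$, it follows that
\begin{equation*}
\min\{1,|D(v,r)|\}\le C\big(\varepsilon(v,2r)+\varepsilon(v,r)+\varepsilon(v+r,r)\big).
\end{equation*}
Hence $\min\{1,D^2\}$ is $\mu$-integrable on $\{0<v<v+2r<U\}$. Every point of $(0,U)$ thus lies in an open interval $J$ with
\begin{equation*}
\mathcal D:=\int_J\int_J\frac{\min\{1,(f(x)-f(y))^2\}}{(x-y)^2}\,\ud x\,\ud y<\frac19 .
\end{equation*}

It remains to remove the truncation. For an interval $I\subset J$, put
\begin{equation*}
\beta_I^2=|I|^{-2}\int_I\int_I\min\{1,(f(x)-f(y))^2\}\,\ud x\,\ud y\le\mathcal D ,
\end{equation*}
and choose $c_I$ with $|I|^{-1}\int_I\min\{1,(f-c_I)^2\}\le\beta_I^2$. If $I'$ is a half of $I$, the triangle inequality gives $\min\{1,|c_I-c_{I'}|\}\le\sqrt2\beta_I+\beta_{I'}$. The right-hand side is less than $1$, so the minimum can be dropped. If $I$ shrinks to one of its endpoints $x$, and $f$ is approximately continuous at $x$, then $c_I\to f(x)$. Telescoping towards both endpoints, we get for a.e.\ $(v,r)$ with $[v,v+r]\subset J$,
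\begin{equation*}
|D(v,r)|\le3\sum_{j\geq0}\big(\beta_{[v,\,v+2^{-j}r]}+\beta_{[v+r-2^{-j}r,\,v+r]}\big).
\end{equation*}
On this set of pairs, Fubini's theorem gives $\int\beta^2_{[v,v+r]}\,\ud\mu\le\mathcal D$. By the scaling in \eqref{scale}, the $j$-th summand has $L^2(\mu)$ norm at most $2^{1-j/2}\sqrt{\mathcal D}$. Hence $f\in\Sob^{1/2}(J)$.
\end{proof}

The last estimate is needed only for Theorem~\ref{ito}.

\begin{lemma}\label{bounded}
Let $|\alpha|<\gamma<1$. Suppose that $\phi(v,0)=0$ and $|\phi(v,r)-\phi(v,r')|\le K|r-r'|^\gamma$ for $v,r,r'\in[0,U]$. Then $\|\Lambda(\phi)\|_{(\infty)}\le CK$.
\end{lemma}

\begin{proof}
Extend $k_v^\phi$ by zero to $r<0$. Since $|k_v^\phi(r)|\le CK|r|^{\alpha+\gamma}$, we have $|\Delta_h^2k^\phi_v(r)|\le CKh^{\alpha+\gamma}$ for $|r|\le2h$. For $r>2h$, bounding the oscillation of the derivative $x^{\alpha-1}\phi(v,x)$ gives $|\Delta^2_hk_v^\phi(r)|\le CKh^{1+\gamma}r^{\alpha-1}$. This majorant does not depend on $v$. Its integral over $r\le U$ is at most $CKh^\eta$, where $\eta=1+\gamma+\min\{\alpha,0\}>\nu$.

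By Young's convolution inequality, $F(u)=\int_0^uk_v^\phi(u-v)\zeta(v)\,\ud v$ satisfies
\begin{equation*}
\|F\|_{L^2}+\sup_hh^{-\eta}\|\Delta_h^2F\|_{L^2}\le CK\|\zeta\|_{L^2}.
\end{equation*}
As $F$ is continuous and $F(0)=0$, the claim follows from (F1).
\end{proof}

\section{Mixtures of singular Gaussian measures}\label{app:mix}

We use the truncated second moment method, a standard tool of minimax testing \citep{IS03}.

\begin{proof}[Proof of Lemma~\ref{mixture}]
For $m<n\le\infty$, let $\Sigma_{m,n}$ be the compression of $\Sigma$ to the coordinates $m<i\le n$. The events $\Omega_m=\{\|\Sigma_{m,\infty}\|_{(4)}\le\frac12\}$ increase to an event of probability one. The operator $\Sigma-\Sigma_{m,\infty}$ has finite rank. By (F4), on $\Omega_m$ every $\Ga_S$ in the statement is equivalent to $\Ga_{1+\Sigma_{m,\infty}}$. It therefore suffices to prove, for fixed $m$, that
\begin{equation*}
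\E\{\mathbf 1_{\Omega_m}\Ga_{1+\Sigma_{m,\infty}}\}\ll\Ga_1 .
\end{equation*}
On the first $n$ coordinates this measure has the density $\Xi_n=\E\{\mathbf 1_{\Omega_m}z(\Sigma_{m,n})\}$, where $z(R)=\ud\Ga_{1+R}/\ud\Ga_1$. These densities form a martingale under $\Ga_1$, and we need to show that it is uniformly integrable.

Applying \eqref{subgauss} to $tR$ and letting $t\to0$ gives $\E\{\tr(\Sigma R)^2\}\le\langle R,\mathcal CR\rangle$. Compression is an orthogonal projection $\pi$ of $\mathcal S$. Expanding $\mathcal C$ in its eigenvectors, we find that $Y_n=\langle\Sigma_{m,n},\mathcal C\Sigma_{m,n}\rangle$ satisfies
\begin{equation*}
\E\{Y_n\}\le\tr(\mathcal C\pi\mathcal C\pi)\le\|\mathcal C\|^2_{(2)} .
\end{equation*}
Let $\Xi_n^\lambda=\E\{\mathbf 1_{\Omega_m\cap\{Y_n\le\lambda\}}z(\Sigma_{m,n})\}$. By Markov's inequality,
\begin{equation}\label{L1}
\|\Xi_n-\Xi_n^\lambda\|_{L^1(\Ga_1)}\le\|\mathcal C\|_{(2)}^2/\lambda .
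\end{equation}

For symmetric matrices $R$ and $R'$ with $\|R\|_{(4)},\|R'\|_{(4)}\le\frac12$, a Gaussian integration gives
\begin{equation*}
\int z(R)z(R')\,\ud\Ga_1=\det(1-RR')^{-1/2}=\exp\bigg(\sum_{j\geq1}\frac{\tr\big((RR')^j\big)}{2j}\bigg)\le2\exp\big(\tfrac12\tr(RR')\big),
\end{equation*}
since $|\tr((RR')^j)|\le\|RR'\|_{(2)}^j\le4^{-j}$ for $j\geq2$. Let $(\Sigma',Y_n')$ be an independent copy of $(\Sigma,Y_n)$. Note that $\tr(\Sigma_{m,n}\Sigma'_{m,n})=\tr(\Sigma\,\Sigma'_{m,n})$. Using \eqref{subgauss} conditionally on $\Sigma'$, we obtain
\begin{equation*}
\|\Xi_n^\lambda\|^2_{L^2(\Ga_1)}\le2\,\E\Big\{\mathbf 1_{\{Y'_n\le\lambda\}}\exp\big(\tfrac12\tr(\Sigma\,\Sigma'_{m,n})\big)\Big\}\le2e^{\lambda/8}.
\end{equation*}
This bound and \eqref{L1} are uniform in $n$, so $(\Xi_n)$ is uniformly integrable.
\end{proof}

\end{document}
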